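\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\EE}{\mathbb{E}}

\title{Far-fetched trees: the number of classes needed for a
phylogenetic mixture to mimic another topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the two state symmetric (CFN) model, a mixture of branch length
sets on one tree can give exactly the site-pattern frequencies of an
unmixed process on another. With two classes, the trees are known to
differ by a single nearest neighbor interchange. In this paper we
determine, up to a polynomial, the number of classes needed for an
arbitrary pair of binary trees. If the trees are $k$ tree bisection and
reconnection moves apart and each has $d$ splits which the other lacks,
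then that number is $(2^k d)^{\Theta(1)}$. We also show that $h$ classes
can produce $h-2$ false edges, and never more than $2h+O(\log h)$.
Finally, we show that when false edges are this numerous most of them
must be short: the expected number of state changes along all false
edges together is $O(\log h)$.
\end{abstract}

Different parts of a genome evolve at different rates, and those rates
change from lineage to lineage. A concatenated alignment is therefore
better described by several sets of branch lengths than by one, even
when every site has the same history. Its site-pattern frequency vector
is then a weighted average, or mixture, of the vectors for the separate
classes of sites. The most troubling possibility is that this average
fits an unmixed process on the wrong tree perfectly.

We work with the CFN model throughout. All trees are unrooted and binary
with taxon set $X$, and all branch lengths are positive and finite.

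\begin{defn}
A mixture on a tree $R$ \emph{mimics} a tree $S\neq R$ if it has the
same site-pattern frequency vector as a single set of branch lengths on
$S$. An edge of $S$ is \emph{false} if its split is not a split of $R$.
We write $h(R,S)$ for the least number of classes in a mixture on $R$
which mimics $S$.
\end{defn}

Our question is ``how does $h(R,S)$ depend on the two trees?''

\v{S}tefankovi\v{c} and Vigoda \cite{sv} constructed mixtures on
different quartet trees with the same distribution, and Matsen and Steel
\cite{ms} found the first examples of mimicking. Matsen, Mossel and
Steel \cite[Section~2.3]{mms} then proved that $h(R,S)=2$ exactly when
the trees differ by one nearest neighbor interchange (NNI). Their
dimension calculation also shows that any mixture can be rewritten with
at most $2^{|X|-1}$ classes. Later, Allman, Rhodes and Sullivant
\cite{ars} showed that a $\kappa$-state model needs at least $\kappa$
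classes to mimic, and explained the known examples by the
over-parameterization of a small part of the tree. There are also strong
identifiability theorems for mixtures on large trees \cite{mr,rs}. These
make genericity or regularity assumptions, and do not say how wrong a
mimicked tree can be. We know of no earlier result giving the growth of
$h(R,S)$.

Performing $j$ separate NNIs independently gives $j$ false edges with
$2^j$ classes, and one might guess that each false edge doubles the
cost. The first section shows that it does not. A taxon can be carried
across $d$ edges with only $d+2$ classes (Theorem~\ref{thm:cat}). More
generally, if $S$ has $d$ false edges and is $k$ tree bisection and
reconnection (TBR) moves from $R$, then
\[
h(R,S)\le (k+2)\,2^k\,(5d+1)
\]
(Theorem~\ref{thm:upper}). Both constructions rest on interpolation at
interlacing points.

The second section gives the corresponding lower bounds. The number of
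classes must be exponential in $k$ (Theorem~\ref{thm:tbr}) and linear in
$d$ (Theorem~\ref{thm:count}), so that $\log h(R,S)$ has order
$k+\log d$ for every pair of trees (Theorem~\ref{thm:main}). The bound
in terms of $d$ uses the positivity of the mixing weights, and cannot be
obtained from phylogenetic invariants alone. Our constructions have very
short false edges, and Theorem~\ref{thm:length} shows that short edges
are unavoidable once there are many more than $\log h$ of them.

\section{Mixtures which mimic distant trees}

In this section we build mimicking mixtures with few classes, first for
one explicit family of trees and then for all pairs.

\subsection{Notation}

From here on $R$ and $S$ are distinct trees, $k$ is their TBR distance,
and $d$ is the number of false edges of $S$. Thus $2d$ is the
Robinson--Foulds distance. For $Y\subseteq X$ we write $T[Y]$ for the
smallest subtree of $T$ containing $Y$, and $T|_Y$ for that subtree with
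its degree two vertices suppressed.

An \emph{agreement forest} is a partition of $X$ into blocks $C$ such
that $R|_C=S|_C$ for each block, the subtrees $R[C]$ are pairwise vertex
disjoint, and so are the subtrees $S[C]$. Allen and Steel \cite{as}
proved that the least number of blocks in an agreement forest is $k+1$.

An edge of length $\gamma$ has \emph{fidelity} $\exp(-2\gamma)\in(0,1)$.
We use $\theta$ for fidelities on $R$ and $\psi$ for those on $S$. Given
an edge $e$ and a set $A\subseteq X$ of even size, let $y_e(A)\in\{0,1\}$
be the parity of the number of elements of $A$ on either side of $e$.
This depends only on the split of $e$. Taking the two states to be
$\pm1$, let $q(A)$ be the expected product of the states at the taxa in
$A$. The function $q$ on even sets is the Fourier transform of the
site-pattern frequency vector. It is linear in that vector and
determines it, and for an unmixed process
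\begin{equation}\label{eq:fourier}
q(A)=\prod_e \theta_e^{\,y_e(A)}
\end{equation}
(see \cite[Section~8.6]{ss}). For any vector $x$ of positive numbers
indexed by the edges of $R$, we call the function
$x^y=\prod_e x_e^{y_e}$ a \emph{monomial} with parameters $x_e$.

Our task is thus to write the Fourier transform for $S$ as a positive
combination of monomials whose parameters are less than one. Evaluation
at $A=\emptyset$ shows that the coefficients will automatically sum to
one.

\subsection{Interpolation}

The mixing weights come from the following form of Lagrange
interpolation. The positivity of such weights at interlacing points is
classical.

\begin{lem}\label{lem:interp}
Let $t_0<b_1<t_1<\dots<b_m<t_m$. There are positive numbers $\mu_j$,
and positive numbers $\mu_j(\tau)$ for each real $\tau\notin[t_0,t_m]$,
such that every function
\[
\Phi_t=\prod_{i=1}^m\Bigl(1+\frac{\phi_i}{t-b_i}\Bigr),
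\qquad \phi_i\in\mathbb{R},
\]
satisfies
\[
\sum_{j=0}^m\mu_j\Phi_{t_j}=1
\quad\text{and}\quad
\sum_{j=0}^m\mu_j(\tau)\Phi_{t_j}=\Phi_\tau .
\]
Moreover $\mu_j(\tau)\to\mu_j$ as $\tau\to\infty$.
\end{lem}

\begin{proof}
Let $B(t)=\prod_i(t-b_i)$ and $N_j(t)=\prod_{l\ne j}(t-t_l)$, and set
\[
\mu_j=\frac{B(t_j)}{N_j(t_j)},\qquad
\mu_j(\tau)=\mu_j\,\frac{N_j(\tau)}{B(\tau)}.
\]
Both $B(t_j)$ and $N_j(t_j)$ have sign $(-1)^{m-j}$, so $\mu_j>0$. Both
polynomials are monic of degree $m$ with all roots in $[t_0,t_m]$, so
their ratio at $\tau$ is positive and tends to one. The second identity
is Lagrange's formula for the degree $m$ polynomial $B(t)\Phi_t$. The
first is its limit as $\tau\to\infty$.
\end{proof}

We will let the $\phi_i$ depend on $A$ in such a way that each
$\Phi_{t_j}$ is a positive multiple of a monomial. Suitable factors come
from the lines of monomials which appear in Proposition~3 of \cite{ms}.
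Write $E(u)=\sqrt{(1+u)/(1-u)}$.

\begin{lem}\label{lem:lines}
If the edges $e,e',e''$ meet at a vertex and $|u|<1$, then
\begin{align}
1+u(y_{e'}-y_{e''})&=(1-u^2)^{y_e/2}\,E(u)^{y_{e'}-y_{e''}},
\label{eq:line1}\\
1+u(y_{e'}+y_{e''}-1)&=(1-u)(1-u^2)^{-y_e/2}\,E(u)^{y_{e'}+y_{e''}}.
\label{eq:line2}
\end{align}
\end{lem}

\begin{proof}
We have $y_e=y_{e'}\oplus y_{e''}$, where $\oplus$ is addition modulo
two. Now substitute the four values of $(y_{e'},y_{e''})$.
\end{proof}

The useful feature of (\ref{eq:line1}) is that it lowers the parameter
of $e$ whatever the sign of $u$. This will keep the internal branch
lengths positive in all classes at once.

\subsection{Moving a single taxon}

\begin{thm}\label{thm:cat}
Let $d\ge1$. Let $R$ be the caterpillar with taxa in the order
$\star,0,1,\dots,d+1$, and let $S$ be the caterpillar with taxa in the
order $0,1,\dots,d+1,\star$. Then all $d$ internal edges of $S$ are
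false, and $h(R,S)\le d+2$.
\end{thm}

\begin{proof}
Every internal edge of $S$ separates $\star$ from $0$, and no internal
edge of $R$ does. This gives the first statement.

For $0\le i\le d+1$ let $y_i(A)$ be the parity of
$|A\cap\{i,\dots,d+1\}|$, and for $i\le d$ let $z_i=y_i\oplus y_{i+1}$.
The pendant edges of $\star$, of $i\le d$, and of $d+1$ correspond to
$y_0$, $z_i$ and $y_{d+1}$ respectively. The internal edges of $R$
correspond to $y_1,\dots,y_d$, and those of $S$ to $y_0\oplus y_i$ for
$2\le i\le d+1$.

Set $\epsilon_d=1/4$, $\epsilon_{i-1}=\epsilon_i^2/32$ and
$L=64/\epsilon_1$. We apply Lemma~\ref{lem:interp} with $m=d+1$,
$b_i=L^i$, $t_0=0$, $t_j=2L^j$ for $j\ge1$, and $\tau=-b_{d+1}$. For
$1\le i\le d$ define
\[
u_i(t)=\frac{\epsilon_ib_i}{b_i-t},\qquad
v_{i+1}(t)=\frac{r_i\epsilon_ib_i}{b_{i+1}-t},\qquad
r_i=\frac{b_{i+1}-\tau}{b_i-\tau}\in(1,2),
\]
and take all other $u_i$ and $v_i$ to be zero. Then
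$v_{i+1}(\tau)=u_i(\tau)\in(0,1)$. Since $|b_l-t_j|\ge b_l/2$ for all
$l$ and $j$, at every $t_j$ we have
\begin{equation}\label{eq:sizes}
|u_i|\le2\epsilon_i,\qquad |v_{i+1}|\le4\epsilon_i/L,\qquad
|v_i|\le|u_i|/2\qquad(1\le i\le d).
\end{equation}
For each $A$ the function
\[
\Phi_t=\prod_{i=1}^{d+1}
\bigl(1+u_i(y_{i+1}-z_i)+v_i(y_{i-1}+z_{i-1}-1)\bigr)
\]
has the form required in Lemma~\ref{lem:interp}; terms with coefficient
zero are omitted. In the $i$th factor the $u_i$ term vanishes if $y_i=0$
and the $v_i$ term vanishes if $y_i=1$. That factor is therefore the
product of an expression (\ref{eq:line1}) and an expression
(\ref{eq:line2}). At $t=t_j$ and at $t=\tau$ we obtain
\[
\Phi_t=\Lambda(t)\prod_{i=1}^{d+1}G_i(t)^{y_i}
\prod_{i=1}^{d}\Bigl(\frac{E(v_{i+1})}{E(u_i)}\Bigr)^{z_i},
\]
where $\Lambda=\prod_i(1-v_i)>0$ and
\[
G_i=\sqrt{\frac{1-u_i^2}{1-v_i^2}}\;E(u_{i-1})\,E(v_{i+1}).
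\]

We claim that $G_i(t_j)<1$ for $1\le i\le d$ and all $j$. If $j>i$ then
$u_{i-1}\le0$ and $v_{i+1}<0$, and the claim follows from
$|v_i|<|u_i|$. If $j\le i$ then $|u_i|\ge\epsilon_i$, so the fraction
under the square root is at most $1-\frac34\epsilon_i^2$. Using
(\ref{eq:sizes}) and the bound $\ln E(u)\le2|u|$ for $|u|\le1/2$, we get
\[
\ln G_i(t_j)\le
-\tfrac38\epsilon_i^2+\tfrac18\epsilon_i^2+\tfrac18\epsilon_i^2<0.
\]

At $t=\tau$ the factors with exponent $z_i$ disappear, and
$G_i(\tau)=(1+u_i(\tau))/(1-u_{i-1}(\tau))>1$ for $1\le i\le d+1$. Put
$\psi_i=G_i(\tau)^{-1/2}<1$. Treating $y_0=0$ and $y_0=1$ separately,
Lemma~\ref{lem:interp} gives
\[
\sum_{j=0}^{d+1}\mu_j
\Bigl(\frac{\mu_j(\tau)}{\mu_j}\Bigr)^{y_0}\Phi_{t_j}
=\Lambda(\tau)^{y_0}\prod_{i=1}^{d+1}\psi_i^{-2y_0y_i}.
\]
Multiply both sides by $\delta^{|A|}\prod_i\psi_i^{y_0+y_i}$. Because
$y_0+y_i-2y_0y_i=y_0\oplus y_i$, the right side takes the form
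(\ref{eq:fourier}) for $S$, with internal fidelities
$\psi_2,\dots,\psi_{d+1}$. The left side becomes a positive combination
of $d+2$ monomials with internal parameters $\psi_iG_i(t_j)<1$. The
factor $\delta^{|A|}$ multiplies every pendant parameter on both sides
by $\delta$, so these too are less than one for small $\delta>0$.
\end{proof}

\subsection{Arbitrary pairs of trees}

\begin{thm}\label{thm:upper}
Assign any lengths to the edges of $S$ which are not false. For all
sufficiently short lengths of the false edges, the resulting process on
$S$ is mimicked by a mixture on $R$ with at most $(k+2)2^k(5d+1)$
classes.
\end{thm}

Identify the edges of $R$ and $S$ which have the same split, and let $D$
be the set of the remaining $d$ edges of $R$. Call a positive vector $x$
(and its monomial) \emph{admissible} if $x_e<1$ for $e\in D$ and
$x_e<1/\psi_e$ for $e\notin D$. This is an open condition. After
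dividing by the contribution of the shared edges to (\ref{eq:fourier}),
we need to write
\[
F=\prod_{f\text{ false}}\psi_f^{\,y_f}
\]
as a positive combination of admissible monomials. The proof uses two
lemmas. The first says that $F$ is made of $2^k$ monomial pieces.

\begin{lem}\label{lem:pieces}
There are sets $K$ and $M$ of edges of $R$, depending only on the two
topologies, with $|K|=k$ and $|M|\le d$, such that
\begin{equation}\label{eq:pieces}
F=\sum_{c\in\{0,1\}^K}I_c\,\lambda_c\,p_c^{\,y},
\qquad I_c=\prod_{e\in K}1(y_e=c_e).
\end{equation}
Here $\lambda_c>0$, and $p_c$ is a positive vector equal to one outside
$M$. The $\lambda_c$ and all entries of the $p_c$ tend to one as the
lengths of the false edges tend to zero.
\end{lem}

\begin{proof}
Take an agreement forest with $k+1$ blocks. Enlarge the subtrees $R[C]$
to disjoint subtrees covering all vertices of $R$, and let $K$ be the
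set of $k$ edges between them. The parity of $|A\cap C|$ is the sum
modulo two of $y_e(A)$ over the edges $e\in K$ leaving the subtree for
$C$. Thus all of these parities are constant on the set where $I_c=1$.

Let $f$ be a false edge. If $f$ lies in no $S[C]$, then each side of $f$
is a union of blocks, so $y_f$ is constant where $I_c=1$. Otherwise $f$
induces a split of one block $C$, and some edge $e(f)$ of $R[C]$ induces
the same split of $C$. Corresponding sides of $f$ and $e(f)$ have a
symmetric difference which is a union of blocks, so
$y_f\oplus y_{e(f)}$ is constant where $I_c=1$. On that set
$\psi_f^{y_f}$ therefore equals either $\psi_f^{y_{e(f)}}$ or
$\psi_f\,(1/\psi_f)^{y_{e(f)}}$. Multiply over $f$, and let $M$ be the
set of the edges $e(f)$.
\end{proof}

The second lemma turns small signed perturbations into mixtures.

\begin{lem}\label{lem:local}
There is a $\rho\in(0,1)$ with the following property. Let
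$w\in\mathbb{R}$, and let $s$ have all entries in $[1-\rho,1+\rho]$. If
$\lambda$ and the entries of $p$ are sufficiently close to one, and $p$
equals one outside $M$, then
\[
s^y\bigl(1+w(\lambda p^y-1)\bigr)
\]
is a positive combination of at most $5d+1$ admissible monomials.
\end{lem}

\begin{proof}
Root $R$ at a leaf. Each $e\in D$ is internal and so has two child edges
$e'$ and $e''$. Let $N$ consist of $M$, $D$, and the children of edges
in $D$, and put $m=d+|N|\le5d$. Fix points as in
Lemma~\ref{lem:interp}, and relabel $b_1,\dots,b_m$ as $b_e$ for
$e\in D$ and $b'_e$ for $e\in N$. Given numbers $\eta_e>0$ and
$\kappa_e$, put $u_e(t)=\eta_e/(t-b_e)$ for $e\in D$, put $u_e=0$ for
other edges, and define
\[
\Phi_t=\prod_{e\in D}\bigl(1+u_e(t)(y_{e'}-y_{e''})\bigr)
\prod_{e\in N}\Bigl(1+\frac{\kappa_ey_e}{t-b'_e}\Bigr).
\]
If $e$ has a parent $\bar e$ in $D$, let $\sigma_e$ be $1$ or $-1$
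according as $e$ is the first or second child. Otherwise let
$\sigma_e=0$ and ignore terms involving $\bar e$. By (\ref{eq:line1}),
$\Phi_t=x(t,\kappa)^y$, where $x_e(t,\kappa)=1$ outside $N$, and for
$e\in N$
\[
x_e(t,\kappa)=\xi_e(t)\Bigl(1+\frac{\kappa_e}{t-b'_e}\Bigr),\qquad
\xi_e(t)=\sqrt{1-u_e(t)^2}\;E(u_{\bar e}(t))^{\sigma_e}.
\]

Let $\kappa^*_e=-\sigma_e\eta_{\bar e}$. We first choose the $\eta_e$ so
that all $|u_e(t_j)|<1$ and every $x(t_j,\kappa^*)$ is admissible. Note
that $\sqrt{1-u_e(t_j)^2}$ is an admissible value for the edge $e$,
since it is less than one if $e\in D$ and equal to one otherwise. It
equals $x_e(t_j,\kappa^*)$ if $\sigma_e=0$, and otherwise it is the
limit of $x_e(t_j,\kappa^*)$ as $\eta_{\bar e}\to0$. We may thus work
from the leaves towards the root, taking each $\eta_e$ small enough that
the values for $e'$ and $e''$ are admissible. By openness there are a
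$\rho\in(0,1)$ and a neighborhood $U$ of $\kappa^*$ such that the
entrywise product $s\,x(t_j,\kappa)$ is admissible for all $j$, all
$\kappa\in U$, and all $s$ as in the statement.

Now set
\[
\kappa_e=(\tau-b'_e)\Bigl(\frac{p_e}{\xi_e(\tau)}-1\Bigr),
\]
which makes $\Phi_\tau=p^y$. By Lemma~\ref{lem:interp},
\begin{equation}\label{eq:local}
s^y\bigl(1+w(\lambda p^y-1)\bigr)=
\sum_{j=0}^m\bigl(\mu_j+w(\lambda\mu_j(\tau)-\mu_j)\bigr)
\bigl(s\,x(t_j,\kappa)\bigr)^y .
\end{equation}
Suppose first that $\lambda$ and all entries of $p$ equal one, and let
$\tau\to\infty$. The coefficients in (\ref{eq:local}) tend to
$\mu_j>0$. Also $\kappa\to\kappa^*$, because
$\xi_e(\tau)=1+\sigma_e\eta_{\bar e}/\tau+O(\tau^{-2})$. Fix $\tau$ so
large that the coefficients are positive and $\kappa$ is in the interior
of $U$. Both conditions persist for nearby $\lambda$ and $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
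Let $P$ be the cube of vectors with entries in $[1-\rho,1+\rho]$ on $K$
and equal to one elsewhere. For $c\in\{0,1\}^K$, consider
\[
\prod_{e\in K}\bigl(1+z\cdot1(y_e=c_e)\bigr).
\]
For small $z>0$ this is a multiple of a monomial with parameter vector
in $P$, the entries on $K$ being $(1+z)^{\pm1}$. It is also a polynomial
in $z$ of degree at most $k$ in which $z^k$ has coefficient $I_c$.
Interpolating at $k+1$ small values of $z$ gives
\[
I_c=\sum_{i=0}^kw_{ci}\,s_{ci}^{\,y},
\qquad w_{ci}\in\mathbb{R},\quad s_{ci}\in P.
\]

A monomial is an affine function of each of its parameters. Hence each
$s_{ci}^{\,y}$ is a convex combination of the monomials at the $2^k$
corners of $P$, and the constant function $1$ is their uniform average.
For a small enough $\beta>0$ it follows that
\[
1=\sum_{s\text{ a corner}}\pi_s\,s^y+\beta\sum_{c,i}s_{ci}^{\,y}
\]
with all $\pi_s>0$. Since $\sum_cI_c=1$, equation (\ref{eq:pieces})
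gives $F-1=\sum_cI_c(\lambda_cp_c^{\,y}-1)$, and so
\[
F=\sum_{s\text{ a corner}}\pi_s\,s^y+
\beta\sum_{c,i}s_{ci}^{\,y}
\Bigl(1+\frac{w_{ci}}{\beta}(\lambda_cp_c^{\,y}-1)\Bigr).
\]
Only $\lambda_c$ and $p_c$ depend on the lengths of the false edges.
When those lengths are small enough, Lemma~\ref{lem:local} applies to
each of the $2^k+(k+1)2^k$ terms, with $w=0$ for the corners.
\end{proof}

\section{Limits on mimicking}

In this section we fix a mixture on $R$ with $h$ classes which mimics
$S$, and bound the difference between the trees in three ways. Class
$\omega$ has weight $\alpha_\omega>0$, fidelities $\theta_{\omega,e}$
and Fourier transform $q_\omega$. The transform for $S$ is
$q=\sum_\omega\alpha_\omega q_\omega$. We have not tried to optimize the
constants multiplying $k$ and $\log h$.

\subsection{Rearrangements}

\begin{thm}\label{thm:tbr}
$k\le48\log_2h$.
\end{thm}

As in \cite{ars}, we compare ranks of flattenings. For disjoint
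$Y_1,Y_2\subseteq X$, the \emph{flattening} is the matrix of joint
probabilities of a pattern on $Y_1$ and a pattern on $Y_2$. The
parsimony length $l_T(Y_1|Y_2)$ is the least number of bichromatic edges
in a two-coloring of the vertices of $T$ which gives $Y_1$ one color and
$Y_2$ the other. We need two published results.

\begin{itemize}
\item For an unmixed CFN process on a binary tree $T$ with fidelities in
$(0,1)$, the flattening has rank $2^{l_T(Y_1|Y_2)}$. This is a case of
Theorem~1 of Snyman, Fox and Bryant \cite{sfb}; see also \cite{cf}.
\item Suppose that each member of a family of subgraphs of a tree has at
most two components, and that the largest pairwise vertex disjoint
subfamily has size $\nu$. Then some set of at most $8\nu$ vertices meets
every member. This is a case of a theorem of Alon \cite{alon}.
\end{itemize}

Call four taxa a \emph{conflicting quartet} if $R$ and $S$ resolve them
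differently. If $S$ resolves them as $ab|cd$, the paths in $S$ from $a$
to $b$ and from $c$ to $d$ are their \emph{legs}. Let $\nu\ge1$ be the
largest size of a family of conflicting quartets whose legs are all
vertex disjoint. The use of such families to relate two state parsimony
to TBR distance is due to Deen et al.\ \cite{deen}, following work of
Jones, Kelk and Stougie \cite{jks} on characters with many states. The
bound in \cite{deen} loses a logarithmic factor, so we prove the version
that we need.

\begin{lem}\label{lem:cover}
$k\le16\nu$.
\end{lem}

\begin{proof}
By Alon's theorem, there is a set $W$ of at most $8\nu$ vertices of $S$
which meets a leg of every conflicting quartet. Partition $X$ according
to the components of $S-W$, making each leaf in $W$ a singleton. There
are at most $2|W|+1$ blocks, and their subtrees in $S$ are disjoint. No
block contains a conflicting quartet, so $R$ and $S$ agree on each
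block.

Suppose $R[C]$ meets $R[C']$ for two different blocks. As $R$ is binary
the subtrees share an edge, and there are $a,b\in C$ and $c,d\in C'$
such that this edge separates $a$ from $b$ and $c$ from $d$. These four
taxa form a conflicting quartet whose legs avoid $W$, a contradiction.
Hence the partition is an agreement forest.
\end{proof}

\begin{lem}\label{lem:color}
Let $r=2\nu$. There are disjoint $Y_1,Y_2\subseteq X$ with
$l_S(Y_1|Y_2)\ge r$ and $l_R(Y_1|Y_2)\le5r/6$.
\end{lem}

\begin{proof}
Take $\nu$ conflicting quartets with disjoint legs. For each of the $r$
legs, add to $R$ a \emph{new} edge joining the two taxa at its ends. The
resulting graph $H$ is connected, with maximum degree three and cycle
rank $r$. In a two-coloring of its vertices, say that an old edge is
\emph{violated} if it is bichromatic, and that a new edge is violated if
it is monochromatic.

It suffices to find a coloring with at most $5r/6$ violations. Indeed, a
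violated new edge can be repaired by recoloring one of its ends, which
has degree two, without increasing the total. We then divide the $2r$
taxa into $Y_1$ and $Y_2$ by color. Each leg joins $Y_1$ to $Y_2$, so
$l_S(Y_1|Y_2)\ge r$.

We remove a maximal nonseparating independent set, a standard device for
graphs of degree at most three (see \cite{ukg}). That is, as long as the
current graph has a vertex of degree three whose deletion leaves it
connected, we delete one. Suppose this stops after $i$ steps with a
graph $H'$, which has cycle rank $r-2i$. If two distinct cycles of $H'$
met, they would share an edge. An end of a maximal shared path would
then have three neighbors which remain connected after its deletion, and
the process would not have stopped. Thus $H'$ has exactly $r-2i$ cycles,
and they are pairwise disjoint.

Let $n_1$ of these cycles have exactly one new edge, and let $n_3$ have
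an odd number greater than one. Coloring along a spanning tree of $H'$
gives $n_1+n_3$ violations. Restore the deleted vertices in reverse
order, coloring each so that at most one of its three edges is violated.
Since $2i\le r-n_1-n_3$, the total is at most $(r+n_1+n_3)/2$.

A cycle with one new edge contains the path in $R$ between the ends of
that edge. The two such paths coming from a conflicting quartet
intersect, so $n_1\le r/2$. Also $n_1+3n_3\le r$. Therefore
$n_1+n_3\le2r/3$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tbr}]
Take $Y_1$ and $Y_2$ from Lemma~\ref{lem:color}. The flattening for $S$
has rank at least $2^r$, and it is a sum of $h$ matrices of rank at most
$2^{5r/6}$. Thus $\log_2h\ge r/6=\nu/3\ge k/48$.
\end{proof}

\subsection{The number of false edges}

\begin{thm}\label{thm:count}
$d\le2h+14k$.
\end{thm}

We begin by locating the false edges. Fix an agreement forest with $k+1$
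blocks. For each block $C$ with at least three taxa, write
$T_C=R|_C=S|_C$. The internal vertices of the $T_C$ will be called
\emph{forest vertices}, and each is regarded as a vertex of both $R$ and
$S$. There are at least $|X|-2(k+1)$ of them, so each of $R$ and $S$ has
at most $2k$ other internal vertices.

An edge of $T_C$ corresponds to a path in $R$ and to a path in $S$.
\emph{Mark} the edge if either path has an interior vertex. At most $4k$
edges are marked in all. In both trees, every taxon outside $C$ is
attached to the subtree for $C$ along a marked edge.

A forest vertex has three branches in $T_C$, each of which includes its
edge at that vertex. Call the vertex \emph{thick} if all three branches
contain a marked edge, and \emph{thin} if exactly two do. Call it
\emph{stable} if it divides $X$ into the same three parts in $R$ as in
$S$. A forest vertex which is neither thick nor thin is stable, and no
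false edge has a stable end.

Suppose $T_C$ has $m\ge1$ marked edges, and consider the subtree spanned
by their midpoints. The thick vertices are its branching points, so
there are at most $m$ of them. Together with the midpoints they cut the
subtree into at most $2m$ segments, and the thin vertices are the
vertices interior to these segments. Call the sequence
$v_1,\dots,v_\ell$ of vertices interior to one segment a \emph{chain},
provided it is nonempty. Over all blocks there are at most $4k$ thick
vertices and at most $8k$ chains.

Each $v_i$ has one branch with no marked edge, in which we choose a
taxon $a_i$. A chain together with these unmarked branches forms the
same subtree in $R$ and in $S$. Forest vertices inside an unmarked
branch are neither thin nor thick, so the subtrees for different chains
are disjoint. In each tree, every taxon not in the subtree lies beyond
one of the two ends of the chain. Call the chain \emph{crossed} if some
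taxon lies beyond different ends in $R$ and in $S$. The vertices of a
chain which is not crossed are stable. We have proved the following.

\begin{lem}\label{lem:locate}
Each end of a false edge is one of at most $2k$ internal vertices which
are not forest vertices, or one of at most $4k$ thick vertices, or a
vertex of one of at most $8k$ crossed chains. \qed
\end{lem}

Now regard the class $\omega$ as random with distribution $\alpha$. For
taxa $a$ and $b$ let $Z_{ab}$ be the random variable
$q_\omega(\{a,b\})$, so that $\EE[Z_{ab}]=q(\{a,b\})$.

\begin{lem}\label{lem:cov}
Suppose $R$ displays the quartet $ab|cd$. Then $Z_{ab}$ and $Z_{cd}$
have zero covariance if $S$ also displays $ab|cd$, and positive
covariance otherwise.
\end{lem}

\begin{proof}
By (\ref{eq:fourier}) on $R$, we have
$\EE[Z_{ab}Z_{cd}]=q(\{a,b,c,d\})$. By (\ref{eq:fourier}) on $S$,
\[
\EE[Z_{ab}]\,\EE[Z_{cd}]=q(\{a,b,c,d\})\prod_f\psi_f^2 ,
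\]
where $f$ runs over the edges shared by the paths from $a$ to $b$ and
from $c$ to $d$ in $S$. There are no such edges exactly when $S$
displays $ab|cd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Number each crossed chain so that some taxon $z$ lies beyond the first
end in $R$ and beyond the last end in $S$. Let $c$ be a taxon of the
chain's own block lying beyond the first end. Then $R$ displays
$cz|a_ia_{i+1}$, while $S$ displays $ca_i|a_{i+1}z$. By
Lemma~\ref{lem:cov}, the variable $Z_{a_ia_{i+1}}$ is not constant.

Take the variables $Z_{a_1a_2},Z_{a_3a_4},\dots$ from every crossed
chain. The corresponding paths are pairwise disjoint in both trees, so
these variables are pairwise uncorrelated by Lemma~\ref{lem:cov}. After
centering, they are nonzero orthogonal vectors in the space of mean zero
functions of $\omega$, which has dimension $h-1$. A chain with $\ell$
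vertices supplies $\lfloor\ell/2\rfloor$ of them. The crossed chains
therefore have at most $2(h-1)+8k$ vertices in all. By
Lemma~\ref{lem:locate}, the false edges form a forest on at most
$2(h-1)+14k$ vertices.
\end{proof}

\noindent{\bf Remark} \ Equation (\ref{eq:pieces}) holds for all branch
lengths on $S$, and each $I_c$ is a limit of multiples of monomials.
Every unmixed process on $S$ therefore satisfies every polynomial
identity which holds for $2^k$ class mixtures on $R$. For the trees of
Theorem~\ref{thm:cat} we have $k=1$, so invariants cannot rule out even
two classes, although at least $d/2-7$ are needed.

\subsection{The lengths of false edges}

Recall that $1-\psi_f$ is twice the probability that the two ends of $f$
have different states.

\begin{thm}\label{thm:length}
$\displaystyle\sum_{f\text{ false}}(1-\psi_f)\le64\ln h+66k$.
\end{thm}

\begin{proof}
Call a false edge \emph{inner} if it is an edge $v_iv_{i+1}$ of a
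crossed chain with $2\le i\le\ell-2$. By Lemma~\ref{lem:locate}, every
other false edge meets an internal vertex which is not a forest vertex,
a thick vertex, or the first or last vertex of a chain. There are at
most $22k$ such vertices, so those edges contribute at most $66k$ to the
sum.

To an inner edge $f=v_iv_{i+1}$ associate the quartet
$Q_f=\{a_{i-1},a_i,a_{i+1},a_{i+2}\}$. Its middle path is the single
edge $f$ in $S$, and a single edge $e(f)$ in $R$. Since $f$ is false,
$y_f\oplus y_{e(f)}$ is a nonzero linear form on the group of even sets
under symmetric difference. It thus equals one on half of them. By
averaging, we can choose an even set $A_0$ and a residue modulo four
such that
\[
J=\{f=v_iv_{i+1}\text{ inner}:\ i\text{ has that residue, }
y_f(A_0)\ne y_{e(f)}(A_0)\}
\]
carries at least one eighth of the sum over the inner edges. It remains
to show that $\sum_{f\in J}(1-\psi_f)\le8\ln h$.

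The quartets $Q_f$ for $f\in J$ span pairwise disjoint subtrees in each
of $R$ and $S$. Let $B$ range over the unions of even sets
$B_f\subseteq Q_f$ for $f\in J$, and put
\[
g_\omega(B)=\frac{q_\omega(A_0\triangle B)}{q(A_0\triangle B)},
\qquad\text{so that}\qquad
\sum_\omega\alpha_\omega g_\omega(B)=1 .
\]
By disjointness, $g_\omega(B)$ is a constant times
$\prod_{f\in J}g_{\omega,f}(B_f)$, where
\[
g_{\omega,f}(B_f)=
\prod_{e\in R[Q_f]}\theta_{\omega,e}^{\,y_e(A_0\triangle B_f)}
\Big/\prod_{e\in S[Q_f]}\psi_e^{\,y_e(A_0\triangle B_f)}.
\]
Replacing $B_f$ by $Q_f\setminus B_f$ changes every exponent here except
those of the two middle edges. Hence, for some $\Gamma>0$ which does not
depend on $B_f$,
\[
g_{\omega,f}(B_f)\,g_{\omega,f}(Q_f\setminus B_f)=
\Gamma\,\theta_{\omega,e(f)}^{\,2y_{e(f)}(A_0\triangle B_f)}\,
\psi_f^{-2y_f(A_0\triangle B_f)} .
\]
By the definition of $J$, the choices $B_f=\emptyset$ and
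$B_f=\{a_i,a_{i+1}\}$ give the values $\Gamma\theta_{\omega,e(f)}^2$ and
$\Gamma\psi_f^{-2}$ in some order. As $\theta_{\omega,e(f)}<1$, it
follows that $\min g_{\omega,f}\le\psi_f\max g_{\omega,f}$. The mean of
$g_{\omega,f}$ over its eight arguments is thus at most $1-(1-\psi_f)/8$
times its maximum.

Means and maxima both multiply over $f\in J$, and
$\alpha_\omega\max g_\omega\le1$ for every class. Averaging over $B$
gives
\[
1\le\sum_\omega\alpha_\omega(\max g_\omega)
\prod_{f\in J}\Bigl(1-\frac{1-\psi_f}{8}\Bigr)
\le h\exp\Bigl(-\frac18\sum_{f\in J}(1-\psi_f)\Bigr),
\]
which is the required inequality.
\end{proof}

\subsection{Combining the bounds}

We can now answer the question posed in the introduction.

\begin{thm}\label{thm:main}
For every pair of distinct binary trees on the same taxon set,
\[
\max\bigl\{2^{k/48},\ d/2-7k\bigr\}\le h(R,S)\le(k+2)\,2^k\,(5d+1).
\]
In particular $\log h(R,S)=\Theta(k+\log d)$, with absolute constants.
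\end{thm}

\begin{proof}
The inequalities are Theorems~\ref{thm:upper}, \ref{thm:tbr} and
\ref{thm:count}. Write $h=h(R,S)\ge2$. The lower bounds give
$k\le48\log_2h$ and $d\le2h+672\log_2h$, so $k+\log d=O(\log h)$. As
$k\ge1$, the upper bound gives $\log h=O(k+\log d)$.
\end{proof}

\begin{cor}
Let $h\ge3$, and consider all mimicking mixtures with at most $h$
classes, on trees of any size.
\begin{itemize}
\item[(i)] The largest number of false edges lies between $h-2$ and
$2h+O(\log h)$.
\item[(ii)] The largest TBR distance between the true tree and the
mimicked tree is $\Theta(\log h)$.
\item[(iii)] The supremum of $\sum_{f\text{ false}}(1-\psi_f)$ is
$\Theta(\log h)$.
\end{itemize}
\end{cor}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:tbr}, \ref{thm:count} and
\ref{thm:length}, and the lower bound in (i) is Theorem~\ref{thm:cat}.

For the other two, fix one of the two class quartet examples of
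\cite{ms}, and let $j=\lfloor\log_2h\rfloor$. In a long caterpillar $R$
choose $j$ quartets of consecutive taxa, far apart from one another. The
Fourier form of the example is an identity in the five functions $y_e$
at and adjacent to the middle edge of any of these quartets. Multiply
the $j$ identities together, and give each remaining edge a fixed
length. This yields a mixture with $2^j$ classes mimicking a tree with
$j$ false edges, all of one fixed length, which proves (iii). The $j$
quartets are conflicting and span disjoint subtrees of $R$. Each of
these subtrees must contain an edge of the set $K$ in the proof of
Lemma~\ref{lem:pieces}, so $k\ge j$, which proves (ii).
\end{proof}

\section{Conclusion}

Two familiar distances between trees govern the cost of mimicking, and
they do so on different scales. The number of classes grows
exponentially with the number of subtrees which must be moved, but only
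linearly with the number of edges they are moved across. In particular,
the local behavior of two class mixtures does not persist. A taxon can
be sent from one end of an $n$ taxon caterpillar to the other by a
mixture with $n-1$ classes, which has only quadratically many parameters
to fit exponentially many site patterns.

There is also some reassurance here. Whatever the size of the tree and
the lengths of its other edges, an $h$ class mixture can produce only
$O(\gamma^{-1}\log h)$ false edges of length at least $\gamma$, for
$0<\gamma\le1$. Our results concern exact mimicking, and we make no
claim that the branch lengths in our constructions are biologically
typical.

Some gaps remain. We do not know whether the largest number of false
edges is asymptotic to $h$, to $2h$, or to something in between. It
would also be interesting to find the corresponding results for four
state models in which the tree is not identifiable from arbitrary
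mixtures, such as the Kimura three parameter model.

\end{document}
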